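# When Does Langevin Sampling Need Variance Reduction? Sharp Fisher Information Rates for Fixed-Batch SGLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Fisher information guarantee for stochastic gradient Langevin dynamics (SGLD) contains a term $\sigma^2/b$, the noise variance over the batch size, that does not decrease with the step size $\gamma$. This term has motivated variance-reduced samplers with constant cost per iteration. We ask whether it is real. For smooth non-log-concave targets on $\mathbb R^d$ and noise of bounded variance, we determine the worst-case error of SGLD up to constants depending only on $d$. The true noise term is $(\sigma^2/b)(\gamma\sigma^2/b)^\theta$, where $\theta=1$ for $d\le4$ and $\theta=2/(d-2)$ for $d\ge4$. With a fixed batch size, SGLD therefore needs $\Theta(\varepsilon^{-\max\{2,d/2\}})$ iterations to reach Fisher information $\varepsilon$, and momentum-based variance reduction gives a speedup exponential in $d$. If the stochastic gradients are also mean-square Lipschitz, the conclusion reverses. SGLD with batch size one then needs $\tilde O(\varepsilon^{-2})$ iterations, with polynomial dependence on $d$. This improves on the $O(\varepsilon^{-3})$ guarantee for samplers based on STORM and PAGE, and no tuning of those samplers gives a better exponent.

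## 1 Introduction

Large-scale optimization and sampling both run on noisy gradients, and in both one must decide whether the noise needs special treatment. In non-convex optimization the answer is known. Under bounded variance alone, SGD with one sample per step is optimal (Ghadimi and Lan, 2013; Arjevani et al., 2023). When the stochastic gradients are mean-square Lipschitz, estimators such as STORM (Cutkosky and Orabona, 2019) and PAGE (Li et al., 2021) improve the rate.

For non-log-concave sampling, Balasubramanian et al. (2022) proposed the relative Fisher information (FI) as the measure of stationarity. Their bound for SGLD (Welling and Teh, 2011) reaches FI at most $\varepsilon$ only when the batch size is of order $\sigma^2/\varepsilon$. To avoid such batches, Sahin et al. (2026a) introduced two samplers that use $O(1)$ gradients per iteration on average. The momentum-based ML-VRLD assumes a Lipschitz mean gradient and takes $O(\varepsilon^{-4})$ iterations. SL-VRLD, which contains STORM and PAGE, assumes mean-square Lipschitz stochastic gradients and takes $O(\varepsilon^{-3})$. The later robust sampler of Sahin et al. (2026b) also uses $O(\varepsilon^{-3})$ gradients under bounded variance.

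These comparisons are between upper bounds, and they do not show that SGLD fails with small batches. Under sub-Gaussian noise and a moment assumption on the iterates, Das et al. (2023) proved that the Brownian increments absorb the gradient noise, which gives an $O(\varepsilon^{-2})$ rate in FI. Paulin and Whalley (2026) found the sharp order of the Wasserstein bias for strongly log-concave targets and mean-square Lipschitz noise of finite variance. Neither result describes FI under the assumptions for which ML-VRLD and SL-VRLD were designed. We therefore ask: *if we keep the batch size fixed and simply decrease the step size, does SGLD converge in FI, and how fast?*

Our contributions are the following.

- Under bounded variance, we prove matching upper and lower bounds on the FI of SGLD in every fixed dimension. SGLD converges with any batch size, but its rate deteriorates above dimension four.
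- With batch size one, SGLD needs at least $(c\sigma^2/\varepsilon)^{d/2}$ iterations, for an absolute constant $c$. This separates it exponentially from ML-VRLD. We also identify the best batch size, whose total cost is $\Theta(\varepsilon^{-(3-4/d)})$ for $d\ge4$.
- Under mean-square Lipschitz gradients, we prove that SGLD with batch size one attains the $\varepsilon^{-2}$ rate of exact-gradient Langevin Monte Carlo (LMC), up to a logarithm. Only two moments of the noise are needed.

The pattern is thus opposite to the one in optimization. Our results concern these particular algorithms and not the oracle complexity of the problem. With exact gradients, proximal samplers attain $\tilde O(\varepsilon^{-1})$ (Chewi and Wibisono, 2026; Chen et al., 2026b), and this exponent is optimal in high dimension (Chewi et al., 2023).

## 2 Preliminaries

### 2.1 Stationarity in Fisher Information

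The target is a probability density $\pi\propto e^{-f}$ on $\mathbb R^d$. We measure error by
$$\mathrm{FI}(\mu\|\pi)=\mathbb E_\mu|\nabla\log(\mu/\pi)|^2=4\int\big|\nabla\sqrt{\mu/\pi}\,\big|^2d\pi .$$
The initial law satisfies $\mathrm{KL}(\mu_0\|\pi)\le K$, where $K\ge1$.

### 2.2 Langevin Sampling with Stochastic Gradients

Given gradient estimates $g_k$ and a Brownian motion $(B_t)$, consider
$$x_t=x_{k\gamma}-(t-k\gamma)g_k+\sqrt2\,(B_t-B_{k\gamma}),\qquad t\in[k\gamma,(k+1)\gamma].$$
Let $\mu_t$ be the law of $x_t$. The output after $N$ iterations has law $\bar\mu_{N\gamma}=\frac1{N\gamma}\int_0^{N\gamma}\mu_t\,dt$.

SGLD takes $g_k=\frac1b\sum_{i=1}^b g(x_{k\gamma},\xi_k^i)$, where the oracle $g$ is jointly measurable and the $\xi_k^i$ are fresh i.i.d. seeds. The samplers of Sahin et al. (2026a) take such a batch with probability $p$ and otherwise set
$$\begin{aligned}\text{ML-VRLD:}\quad g_k&=\beta g_{k-1}+(1-\beta)g(x_{k\gamma},\xi_k),\\ \text{SL-VRLD:}\quad g_k&=g(x_{k\gamma},\xi_k)+\beta\big(g_{k-1}-g(x_{(k-1)\gamma},\xi_k)\big).\end{aligned}$$

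Throughout, we write
$$s^2=\sigma^2/b,\qquad D=\max\{d,4\},\qquad \theta=2/(D-2).$$

**Table 1.** Cost of reaching FI at most $\varepsilon$, with $L,\sigma,d,K$ fixed. The assumptions are stated in Section 3.

| Algorithm | Assumptions | Gradients per iteration | Total gradients |
|---|---|---|---|
| SGLD (Balasubramanian et al., 2022) | 1, 2 | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-3})$ |
| ML-VRLD (Sahin et al., 2026a) | 1, 2 | $O(1)$ | $O(\varepsilon^{-4})$ |
| SGLD (Corollary 1) | 1, 2 | $1$ | $\Theta(\varepsilon^{-D/2})$ |
| SGLD, best batch (Corollary 1) | 1, 2 | $\Theta(\varepsilon^{-(1-4/D)})$ | $\Theta(\varepsilon^{-(3-4/D)})$ |
| SL-VRLD (Sahin et al., 2026a) | 1–3 | $O(1)$ | $O(\varepsilon^{-3})$ |
| SGLD (Corollary 2) | 1–3 | $1$ | $\tilde\Theta(\varepsilon^{-2})$ |

## 3 SGLD with a Fixed Batch Size

### 3.1 The Mean-Lipschitz Regime

We begin with the assumptions of ML-VRLD.

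**Assumption 1.** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E|g(x,\xi)-\nabla f(x)|^2\le\sigma^2$ for all $x$.

Under these assumptions, for $\gamma<1/(14L)$ and every $N\ge1$, SGLD satisfies
$$\frac1{N\gamma}\int_0^{N\gamma}\mathrm{FI}(\mu_t\|\pi)\,dt\le\frac{2K}{N\gamma}+16\gamma L^2d+8s^2.\tag{1}$$
This is Theorem 15 of Balasubramanian et al. (2022), in the form of Theorem B.1 of Sahin et al. (2026a).

Let $\mathcal E$ be the supremum of $\mathrm{FI}(\bar\mu_{N\gamma}\|\pi)$ for SGLD over all $(f,g,\mu_0)$ satisfying Assumptions 1–2 and $\mathrm{KL}(\mu_0\|\pi)\le K$. Our main result determines $\mathcal E$. Formal statements and proofs are in Appendix B.

**Theorem 1 (Informal).** *For $\gamma\lesssim\min\{1/L,1/s^2\}$ and $N\gamma\ge1/L$,*
$$\mathcal E\;\asymp_d\;\frac K{N\gamma}+\gamma L^2d+s^2(\gamma s^2)^\theta .$$
*The lower bound holds with an absolute constant.*

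In every fixed dimension the last term of (1) can thus be replaced by one that vanishes with $\gamma$. In dimension two, where Sahin et al. (2026a) observe a plateau for SGLD, the worst-case height of the plateau is proportional to $\gamma$. On the other hand, once $d\ge2+\log(1/(\gamma s^2))$, the bound (1) is sharp up to an absolute constant.

**Corollary 1 (Informal).** *With batch size $b$ and the best step size, SGLD reaches FI at most $\varepsilon$ in*
$$N\asymp_d K\left[\frac{L^2}{\varepsilon^2}+\Big(\frac{\sigma^2}{b\varepsilon}\Big)^{D/2}\right]$$
*iterations in the worst case. Moreover, $N\ge K\big(c\sigma^2/(b\varepsilon)\big)^{D/2}$ for an absolute constant $c>0$.*

For $K=O(d)$ and $\sigma\ge1$, ML-VRLD needs $O(\sigma^4L^2d^2/\varepsilon^4)$ iterations (Sahin et al., 2026a, Theorem 1). At a constant budget per iteration, variance reduction therefore turns an exponential dependence on $d$ into a polynomial one.

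**Remark 1.** The exponent has a simple explanation. Suppose that, with probability $q$ per step, the noise rounds the iterate without bias to a lattice of spacing $\Lambda\sqrt\gamma$. The variance bound allows $q\asymp\gamma s^2/\Lambda^2$. The rounded mass occupies a fraction $\Lambda^{-d}$ of space, so it forms visible peaks once $q\gtrsim\Lambda^{-d}$. Balancing the two relations gives $\Lambda\asymp(\gamma s^2)^{-1/(d-2)}$, and the peaks contribute $q/\gamma\asymp s^2/\Lambda^2$ to the FI. The upper bound shows that no oracle does more damage when $d\ge4$. Rare large replies also drive lower bounds of Chen et al. (2026a) and Paulin and Whalley (2026), and unbiased rounding appears in low-precision SGLD (Zhang et al., 2022).

This oracle depends on $\gamma$. The deterioration with dimension persists on an instance chosen before the step size.

**Theorem 2 (Informal).** *For $d\ge7$ there is a single bounded-variance oracle for the standard Gaussian on which SGLD with $b=1$, started at the target, has FI at least $c_d\gamma^{4/(d-4)}$ for all small $\gamma$ and all $N\ge2$.*

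### 3.2 The Sample-Lipschitz Regime

We now add the assumption of SL-VRLD.

**Assumption 3.** $\mathbb E|g(x,\xi)-g(y,\xi)|^2\le L^2|x-y|^2$ for all $x,y$.

**Theorem 3 (Informal).** *Under Assumptions 1–3, SGLD with any batch size satisfies*
$$\mathrm{FI}(\bar\mu_{N\gamma}\|\pi)\lesssim\frac K{N\gamma}+\gamma Ls^2+\gamma L^2d\log\frac1{\gamma L},$$
*with an absolute constant.*

Assumption 3 does not make the random map $x\mapsto x-\gamma g(x,\xi)$ injective, or even continuous, so its effect on entropy cannot be read from a Jacobian. We instead attach auxiliary Gaussian points at geometrically growing distances and apply the noise through volume-preserving shears, as in the additive coupling layers of Dinh et al. (2015).

**Corollary 2 (Informal).** *SGLD with $b=1$ reaches FI at most $\varepsilon$ in $\tilde O\big(K(L^2d+L\sigma^2)/\varepsilon^2\big)$ iterations. Both SGLD and SL-VRLD need $\Omega(KL^2d/\varepsilon^2)$ iterations in the worst case.*

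For $\sigma^2\le Ld$ and $K=O(d)$, this improves the $O(\sigma^2L^2d^2/\varepsilon^3)$ guarantee of SL-VRLD by a factor $\sigma^2/\varepsilon$, up to a logarithm. In that range, STORM and PAGE can save at most a logarithmic factor over SGLD in the worst case.

## 4 Conclusion

We determined the worst-case Fisher information of SGLD under bounded variance in every fixed dimension. A fixed batch always suffices for convergence, but the iteration count is exponential in the dimension, and this justifies momentum-based variance reduction. Under mean-square Lipschitz gradients, plain SGLD already has the accuracy exponent of exact-gradient LMC. The sharp dimension dependence of the constant in Theorem 1, and the case of varying step sizes, remain open.

# Appendix

## A Discussion on Assumptions

- Assumptions 1, 2 and 3 are Assumptions 1, 2 and 4 of Sahin et al. (2026a). We use no convexity, dissipativity, functional inequality or higher moment.
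- The lower bounds concern a constant step size, the time-averaged output, and FI. They do not imply slow convergence in total variation or Wasserstein distance.
- The rounding oracle violates Assumption 3. Theorem 3 shows that some such violation is necessary.

## B Theorems and Lemmas

### B.1 Notation

We write $\mathrm{KL}(\mu)$ and $\mathrm{FI}(\mu)$ for divergences from $\pi$, and allow a random vector in place of its law. The constants $c,C>0$ are absolute, while $c_d,C_d$ depend only on $d$. All four may change from line to line. The absolute constant $c_0\le1/15$ is fixed in Lemma 2. We write $B(x,r)$ for a ball and $\operatorname{avg}_B$ for the Lebesgue average over $B$. The vectors $Z,Z'$ are fresh standard Gaussians, with density $\varphi$. Assumption 1 is always in force.

### B.2 Lemmas

**Lemma 1.** *(a) $\mathbb E_\mu|\nabla f|^2\le\mathrm{FI}(\mu)+2Ld$. The left side is also finite whenever $\mathrm{KL}(\mu)<\infty$.*

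*(b) FI is convex. For every smooth bounded vector field $v$ with bounded derivative,*
$$\mathrm{FI}(\mu)\ge\mathbb E_\mu\big[2\langle v,\nabla f\rangle-2\nabla\!\cdot v-|v|^2\big].$$

*Proof.* The inequality in (a) is Lemma 20 of Chewi et al. (2024). For finiteness, integrate $e^{-f(x-v)}\ge e^{-f(x)+\langle v,\nabla f(x)\rangle-L|v|^2/2}$ in $x$. This shows that $\nabla f$ is sub-Gaussian under $\pi$, and the Donsker–Varadhan inequality applies. Convexity is standard. The last inequality follows from $|w|^2\ge2\langle v,w\rangle-|v|^2$ and integration by parts. $\square$

The next lemma controls FI at the end of a step. It uses time reversal of entropy, in the spirit of Föllmer (1986).

**Lemma 2.** *There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let $\mathrm{KL}(X)<\infty$, let $e$ be a square-integrable random vector, and let $X'=X-\gamma(\nabla f(X)+e)+\sqrt{2\gamma}Z$, with $Z$ independent of $(X,e)$. If $\gamma\le c_0/L$, then*
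$$\mathrm{KL}(X')+c_1\gamma\,\mathrm{FI}(X')\le\mathrm{KL}(X)+C\gamma\big(\mathbb E|e|^2+\gamma L^2d\big).$$

*Proof.* Put $X_t=X-t(\nabla f(X)+e)+\sqrt2B_t$, so that $X_\gamma=X'$, and put
$$\Delta=\mathbb E|e|^2+\gamma L^2d+\gamma^2L^2\,\mathbb E|\nabla f(X')|^2 .$$
This is finite by Lemma 1(a). Since $|\nabla f(X)|\le|\nabla f(X')|+L|X'-X|$ and $\gamma L$ is small, $\mathbb E|\nabla f(X)|^2\le C(\mathbb E|\nabla f(X')|^2+\Delta)$. Hence
$$L^2\,\mathbb E|X_t-X|^2\le C\Delta\qquad(t\le\gamma).\tag{2}$$

Let $P(x,\cdot)$ be the law at time $\gamma$ of the Langevin diffusion $dy_t=-\nabla f(y_t)dt+\sqrt2\,dB_t$ started at $x$. The measure $\pi(dx)P(x,dx')$ is symmetric. Expand the KL divergence of $\mathrm{Law}(X,X')$ from this measure by the chain rule, in both orders:
$$\mathrm{KL}(X)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X'|X)\,\|\,P(X,\cdot)\big)=\mathrm{KL}(X')+\Sigma,$$
where $\Sigma=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X|X')\,\|\,P(X',\cdot)\big)$. By convexity, Girsanov's theorem and (2), the second term on the left is at most
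$$\frac14\int_0^\gamma\mathbb E|\nabla f(X)+e-\nabla f(X_t)|^2dt\le C\gamma\Delta .$$

It remains to bound $\mathrm{FI}(X')$ by $\Sigma$. Differentiating the Gaussian kernel gives
$$2\gamma\,\nabla\log\frac{\mathrm{Law}(X')}{\pi}(X')=\mathbb E[X|X']-X'+\gamma\nabla f(X')+\gamma\,\mathbb E[\nabla f(X')-\nabla f(X)-e\mid X'].$$
Let $\bar p(x)$ be the mean of $P(x,\cdot)$. Grönwall's inequality gives
$$|\bar p(x)-x+\gamma\nabla f(x)|\le C\gamma L\big(\sqrt{\gamma d}+\gamma|\nabla f(x)|\big).$$
It also shows that $y_\gamma$ is a $\sqrt{2\gamma}e^{\gamma L}$-Lipschitz function of the Brownian path in the Cameron–Martin norm. By Gaussian concentration, $P(x,\cdot)$ is sub-Gaussian with variance proxy $C\gamma$. The Donsker–Varadhan inequality then gives $\mathbb E\big|\mathbb E[X|X']-\bar p(X')\big|^2\le C\gamma\Sigma$. Combining these bounds with (2),
$$\gamma\,\mathrm{FI}(X')\le C\Sigma+C\gamma\Delta<\infty .$$
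Finally, Lemma 1(a) gives $\Delta\le\mathbb E|e|^2+3\gamma L^2d+c_0^2\,\mathrm{FI}(X')$. For small $c_0$ the last term can be absorbed, and the claim follows. $\square$

**Lemma 3.** *Under Assumptions 1–3, let $G$ be a mini-batch gradient whose seeds are independent of $X$, and let $X'=X-tG(X)+\sqrt{2t}Z$ with $t\le1/L$. Then*
$$\mathrm{FI}(X')\le C\big(\mathrm{FI}(X)+tL^2d+t^2L^2s^2\big).$$
*In particular this holds for $G=\nabla f$, with $s=0$.*

*Proof.* Assume $\mathrm{FI}(X)<\infty$, and let $S$ be the gradient of the log-density of $X$. The map $x\mapsto G(x)$ is $L$-Lipschitz into the Hilbert space of square-integrable random vectors. It therefore has, for almost every $x$, a derivative $H(x)$ with $\mathbb E\|H(x)\|_F^2\le L^2d$.

For $\psi\in C_c^\infty$, the function $x\mapsto\mathbb E\psi(x-tG(x)+\sqrt{2t}Z)$ is bounded and Lipschitz. Integrating its gradient by parts against the law of $X$ gives
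$$\mathbb E[(I-tH(X))^\top\nabla\psi(X')]=-\mathbb E[\psi(X')S(X)].$$
Gaussian integration by parts gives $t\,\mathbb E[H(X)^\top\nabla\psi(X')]=\sqrt{t/2}\,\mathbb E[\psi(X')H(X)^\top Z]$. So the score of $X'$ is $\mathbb E[S(X)-\sqrt{t/2}\,H(X)^\top Z\mid X']$, and
$$\mathrm{FI}(X')\le3\,\mathrm{FI}(X)+\tfrac32tL^2d+3L^2\,\mathbb E|X'-X|^2 .$$
By Lemma 1(a), $\mathbb E|X'-X|^2\le t^2(\mathrm{FI}(X)+2Ld+s^2)+2td$. $\square$

The critical dimension enters through the following pointwise estimate.

**Lemma 4.** *Let $U,V$ be positive $C^1$ functions, let $\tilde\mu=V^2\pi$, and define*
$$M(x)=\sup_{r>0}\frac{\int_{B(x,r)}(|\nabla U|^2+|\nabla V|^2)\,d\pi}{\tilde\mu(B(x,r))},\qquad A(x,y)=\frac{|U(y)-U(x)|+|V(y)-V(x)|}{V(x)} .$$
*If $B\subset B(x,r)$ is a ball of radius at least $1$, then*
$$\operatorname{avg}_B\log\big(1+A(x,\cdot)\big)\le C_d\,r^2\big(M(x)^{2/D}+M(x)^{1/2}+|\nabla f(x)|^2+L\big).$$

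*Proof.* Assume $m=M(x)<\infty$. Put $F(r)=\tilde\mu(B(x,r))$ and $w(r)=r|\nabla f(x)|+Lr^2/2$. We have $\nabla\tilde\mu=2\pi V\nabla V-\tilde\mu\nabla f$. The divergence theorem and Cauchy–Schwarz therefore give
$$rF'(r)-dF(r)=\int_{B(x,r)}\langle y-x,\nabla\tilde\mu(y)\rangle\,dy\le r\big(2\sqrt m+|\nabla f(x)|+Lr\big)F(r).$$
Integrating from $0$ yields $F(r)\le\operatorname{vol}(B(x,r))\,\tilde\mu(x)\,e^{2r\sqrt m+w(r)}$. Since $\pi\ge\pi(x)e^{-w(r)}$ on $B(x,r)$, we obtain for every $r>0$
$$\operatorname{avg}_{B(x,r)}\big(|\nabla U|^2+|\nabla V|^2\big)\le V(x)^2\,\Gamma(r)^2,\qquad\Gamma(r)=\sqrt m\,e^{r\sqrt m+w(r)} .$$

Let $H\in\{U,V\}$, and let $H_r$ be its average on $B(x,r)$. We telescope over concentric balls, as in Hajłasz and Koskela (2000). As $\Gamma$ is increasing, the Poincaré inequality gives
$$|H_r-H(x)|\le C_d\sum_{j\ge0}2^{-j}r\,V(x)\Gamma(2^{-j}r)\le C_d\,rV(x)\Gamma(r).$$

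Next, $\operatorname{vol}(B)\ge c_d$. For $d\ge3$, Hölder's inequality and the Sobolev–Poincaré inequality on $B(x,r)$ give
$$\operatorname{avg}_B|H-H_r|\le C_d\|H-H_r\|_{L^{2d/(d-2)}(B(x,r))}\le C_d\|\nabla H\|_{L^2(B(x,r))}\le C_d\,r^{d/2}V(x)\Gamma(r).$$
For $d\le2$, the $L^2$ Poincaré inequality gives the same bound with $r^{1+d/2}\le r^2$ in place of $r^{d/2}$. In all cases, $\operatorname{avg}_BA(x,\cdot)\le C_d\,r^{D/2}\Gamma(r)$.

By Jensen's inequality and $w(r)\le1+r^2(|\nabla f(x)|^2+L)$, the quantity to be bounded is at most
$$\log\big(1+C_d\,r^{D/2}\sqrt m\big)+r\sqrt m+r^2\big(|\nabla f(x)|^2+L\big).$$
We conclude using $\log(1+y)\le\frac D4y^{4/D}$ and $r\ge1$. $\square$

The next lemma compares a noisy step with an exact step. It is the core of the upper bound. Define
$$\mathcal B_t=s^2(ts^2)^\theta+tL^2 .$$

**Lemma 5.** *For every $\delta\in(0,1]$ there are $\eta_0\in(0,1]$ and $C'$, depending only on $(d,\delta)$, with the following property. Suppose*
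$$\mathbb E|\nabla f(Y)|^2<\infty,\qquad\mathbb E[\zeta|Y]=0,\qquad\mathbb E[|\zeta|^2|Y]\le s^2 .$$
*Let $\tilde\mu$ and $\mu$ be the laws of $Y+\sqrt{2t}Z$ and $Y-t\zeta+\sqrt{2t}Z$. If $tL\le1$ and $ts^2\le\eta_0$, then*
$$\mathrm{FI}(\mu)\le3\,\mathrm{FI}(\tilde\mu)+C'\mathcal B_t,\qquad\mathrm{KL}(\mu)\le\mathrm{KL}(\tilde\mu)+\delta t\,\mathrm{FI}(\tilde\mu)+C't\mathcal B_t .$$

*Proof.* Rescaling space by $\sqrt t$ multiplies $L$, $s^2$ and FI by $t$. We may therefore assume $t=1$, $L\le1$ and $s>0$. Put $q=s^2/2$.

*Step 1: the noise is a rare contamination.* Given $Y$, the density of $Z-\zeta$ satisfies, by Jensen's inequality,
$$\mathbb E[\varphi(z+\zeta)|Y]=\varphi(z)\,\mathbb E\big[e^{-\langle z,\zeta\rangle-|\zeta|^2/2}\,\big|\,Y\big]\ge(1-q)\varphi(z).$$
As in the splitting of Nummelin (1978), this conditional law is thus a mixture of $\mathcal N(0,I)$, with weight $1-q$, and the conditional law of some $W$, with weight $q$. Comparing second moments gives $\mathbb E[|W|^2|Y]\le d+2$. Take $Z,Z'$ independent of $(Y,W)$ and set
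$$X=Y+\sqrt2Z\sim\tilde\mu,\qquad X'=Y+W+Z'\sim\nu .$$
Then $\mu=(1-q)\tilde\mu+q\nu$.

Let $U=\sqrt{\mu/\pi}$, $V=\sqrt{\tilde\mu/\pi}$, and $\mathcal I=\frac14(\mathrm{FI}(\mu)+\mathrm{FI}(\tilde\mu))$. Both laws are Gaussian mixtures under which $\nabla f$ is square-integrable, so $\mathcal I<\infty$. By Lemma 1(a) and Assumption 1,
$$\mathbb E|\nabla f(Y)|^2+\mathbb E|\nabla f(X')|^2\le C_d(\mathcal I+L).\tag{3}$$
The ratio $\rho=U(X)/V(X)$ satisfies $\rho\ge1-q$ and $\mathbb E\rho^2=1$. Hence
$$\mathbb E|\rho-1|=\mathbb E(\rho-1)+2\,\mathbb E(1-\rho)_+\le2q.\tag{4}$$

*Step 2: a maximal inequality.* Write $A=A(X,X')$. We claim that
$$\mathbb E\big[(1+|Z'|^2)\log(1+A)\big]\le C_d\big(\mathcal I^{2/D}+\mathcal I+L\big).\tag{5}$$
The function $(1+|z|^2)\varphi(z)$ is at most $\sum_{n\ge1}w_n\mathbf 1_{B(0,n)}(z)/\operatorname{vol}(B(0,n))$, for weights with $\sum n^2w_n\le C_d$. Condition on $(Y,Z,W)$ and apply Lemma 4 with $x=X$, $B=B(Y+W,n)$ and $r=n+|W-\sqrt2Z|$. Sum over $n$ and average over $W$. The left side of (5) is then at most
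$$C_d\,\mathbb E\big[(1+|Z|^2)\big(M(X)^{2/D}+M(X)^{1/2}+|\nabla f(X)|^2+L\big)\big].$$
The weak-type inequality for the centered maximal function of an arbitrary Radon measure (Mattila, 1995, Theorem 2.19) gives $\tilde\mu\{M>u\}\le C_d\mathcal I/u$ for all $u>0$. Integrating this tail bound gives $\mathbb EM(X)^{3\alpha/2}\le C_d\mathcal I^{3\alpha/2}$ for $\alpha\in\{2/D,1/2\}$. Hölder's inequality then yields $\mathbb E[(1+|Z|^2)M(X)^\alpha]\le C_d\mathcal I^\alpha$.

For the gradient term, use $|\nabla f(X)|\le|\nabla f(Y)|+\sqrt2L|Z|$, the independence of $Y$ and $Z$, and (3). Since $\mathcal I^{1/2}\le\mathcal I^{2/D}+\mathcal I$, this proves (5).

Below, $\mathcal R=C_d\,q(\mathcal I^{2/D}+\mathcal I+L+q)$ with $C_d$ large enough.

*Step 3: entropy.* Assume $\mathrm{KL}(\tilde\mu)=2\,\mathbb E\log V(X)$ is finite, as otherwise there is nothing to prove in this step. Since $\mathbb E\log\rho\le0$,
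$$\mathrm{KL}(\mu)=2(1-q)\,\mathbb E\log U(X)+2q\,\mathbb E\log U(X')\le\mathrm{KL}(\tilde\mu)+2q\,\mathbb E\log\frac{U(X')}{V(X)} .$$
Now $U(X')/V(X)\le\rho+A\le(1+A)(1+|\rho-1|)$. By (4) and (5),
$$\mathrm{KL}(\mu)\le\mathrm{KL}(\tilde\mu)+\mathcal R.\tag{6}$$

*Step 4: Fisher information.* Let $\omega=q\nu/\mu\in[0,1]$. Then
$$\nabla\log\frac\mu\pi=(1-\omega)\nabla\log\frac{\tilde\mu}\pi+\omega\nabla\log\frac\nu\pi,\qquad\nabla\log\frac\nu\pi(X')=\mathbb E[\nabla f(X')-Z'\mid X'].$$
Consequently,
$$\mathrm{FI}(\mu)\le2\,\mathrm{FI}(\tilde\mu)+4q\,\mathbb E|\nabla f(X')|^2+4q\,\mathbb E\big[\omega(X')|Z'|^2\big].$$
We have $\omega=1-(1-q)V^2/U^2\le q+2(1-V/U)_+$, and
$$\frac{V(X')}{U(X')}\ge\frac{(1-A)_+}{1+A+|\rho-1|}.$$
Hence $\omega(X')\le q+4\min\{A,1\}+2|\rho-1|$. Note that $\min\{A,1\}\le2\log(1+A)$ and that $\rho$ is independent of $Z'$. By (3)–(5),
$$\mathrm{FI}(\mu)\le2\,\mathrm{FI}(\tilde\mu)+\mathcal R.\tag{7}$$

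*Step 5: absorption.* The exponent conjugate to $D/2$ is $1+\theta\le2$. For small $\eta_0$, Young's inequality and $qL\le q^2+L^2$ give
$$\mathcal R\le\delta\mathcal I+C'(q^{1+\theta}+L^2).$$
Inserting this in (7) proves the first claim. That claim gives $\mathcal I\le\mathrm{FI}(\tilde\mu)+C'\mathcal B_1$, and (6) then proves the second. $\square$

The following lemma replaces Lemma 5 in the sample-Lipschitz regime.

**Lemma 6.** *Under Assumptions 1–3, let $\zeta(\cdot)=G(\cdot)-\nabla f(\cdot)$ be the mini-batch noise, independent of $(X,Z')$. Let $X^+=X-\gamma\zeta(X+\sqrt\gamma Z')$. If $J\ge1$ is an integer with $4^{J-1}\ge1/(\gamma L)$, then*
$$\mathrm{KL}(X^+)\le\mathrm{KL}(X)+\gamma^2\big(Ls^2+2JL^2d/b\big).$$

*Proof.* Assume $\mathrm{KL}(X)<\infty$. Set $y_0=X$, and let $y_{j+1}-y_j\sim\mathcal N(0,h_jI)$ be independent increments, with $h_j=4^j\gamma$ for $0\le j<J$. Let $\mathsf M$ be the density of $y=(y_0,\dots,y_J)$, and let $\Pi$ be the corresponding density when $y_0\sim\pi$. With $u=-\gamma\zeta$, define
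$$(Ty)_j=y_j+u(y_{j+1})\quad(j<J),\qquad(Ty)_J=y_J .$$
For each realization of the seeds, $T$ is a composition of $J$ measurable shears. By Fubini's theorem it is a bijection that preserves Lebesgue measure. So the density of $T_\#\mathsf M$ at $Ty$ equals $\mathsf M(y)$.

The vector $(Ty)_0$ has the law of $X^+$. Convexity and data processing give
$$\mathrm{KL}(X^+)\le\mathbb E\log\frac{\mathsf M(y)}{\Pi(Ty)}=\mathrm{KL}(X)+\mathbb E\big[f(y_0+u(y_1))-f(y_0)\big]+\sum_{j<J}\frac{\mathbb E\big[2\langle y_{j+1}-y_j,\delta_j\rangle+|\delta_j|^2\big]}{2h_j},$$
where $\delta_j=u(y_{j+2})-u(y_{j+1})$ for $j\le J-2$, and $\delta_{J-1}=-u(y_J)$.

The field $u$ has mean zero and is independent of $y$, so all terms linear in $u$ vanish. The potential term is thus at most $\gamma^2Ls^2/2$. By Assumption 3, each summand with $j\le J-2$ is at most
$$\frac{\gamma^2L^2h_{j+1}d}{2bh_j}=\frac{2\gamma^2L^2d}{b}.$$
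The last summand is at most $\gamma^2s^2/(2h_{J-1})\le\gamma^2Ls^2/2$. $\square$

For the lower bounds we need a capacity inequality of the type studied by Maz'ya (2011), with explicit dependence on $d$.

**Lemma 7.** *Let $d\ge3$, let $Q$ be a cube of side $a\ge8\ell$, and let $E\subset Q$ have volume at most $\ell^d$. For every $u\in H^1(Q)$,*
$$\int_Eu^2\le\frac{128\ell^2}{d}\int_Q|\nabla u|^2+2\Big(\frac{2\ell}a\Big)^d\int_Qu^2 .$$

*Proof.* Let $S_t$ be the heat semigroup of the Neumann Laplacian $\Delta_Q$. By its cosine expansion, the kernel of $S_t$ is at most $(a^{-1}+t^{-1/2})^d$. Let $h$ be supported in $E$ with $\|h\|_2=1$, so that $\|h\|_1^2\le\ell^d$. Then
$$\psi(t):=\langle h,S_th\rangle\le(\ell/a+\ell/\sqrt t)^d .$$
Put $t_0=64\ell^2$ and $\varrho=(2\ell/a)^d$. We have $\psi(0)=1$ and $\psi(t_0)\le4^{-d}$. By the spectral theorem $\psi$ is log-convex, so $\psi(t)\le4^{-dt/t_0}$ for $t\le t_0$. For $t\ge t_0$ we have $\psi(t)\le\varrho+4^{-d}(t_0/t)^{d/2}$. With $\kappa=\varrho d/t_0$,
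$$\langle h,(\kappa-\Delta_Q)^{-1}h\rangle=\int_0^\infty e^{-\kappa t}\psi(t)\,dt\le\frac{t_0}{d\log4}+\frac{2t_0\,4^{-d}}{d-2}+\frac\varrho\kappa\le\frac{2t_0}d .$$
By Cauchy–Schwarz, $\langle h,u\rangle^2\le\frac{2t_0}d\big(\|\nabla u\|_2^2+\kappa\|u\|_2^2\big)$. Take the supremum over $h$. $\square$

### B.3 Theorems

#### B.3.1 Proof of Theorem 1 (worst-case FI of SGLD)

**Theorem 1.** *Let $\gamma\le c_0/L$ and*
$$\Phi=\frac K{N\gamma}+\gamma L^2d+s^2(\gamma s^2)^\theta .$$
*Then $\mathcal E\le C_d\Phi$. If in addition $N\gamma\ge1/L$ and $\gamma s^2\le1$, then $\mathcal E\ge c\,\Phi$.*

*Proof of the upper bound.* Take $\eta_0$ from Lemma 5 with $\delta=c_1/2$. If $\gamma s^2>\eta_0$, the claim follows from (1) and convexity.

Otherwise, fix $k$ and $t\in(0,\gamma]$. Set $Y=x_{k\gamma}-t\nabla f(x_{k\gamma})$ and $\zeta=g_k-\nabla f(x_{k\gamma})$, and let $\tilde\mu_{k,t}$ be the law of $Y+\sqrt{2t}Z$. Lemma 2 with $e=0$ and the second inequality of Lemma 5 give
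$$\mathrm{KL}(\mu_{(k+1)\gamma})+\tfrac{c_1}2\gamma\,\mathrm{FI}(\tilde\mu_{k,\gamma})\le\mathrm{KL}(\mu_{k\gamma})+C_d\gamma\mathcal B_\gamma .$$
Here $\mathrm{KL}(\mu_{k\gamma})$ is finite by induction, so Lemma 1(a) supplies the integrability needed in Lemma 5. Summing over $k$ and using the first inequality of Lemma 5,
$$\frac1N\sum_{k=1}^N\mathrm{FI}(\mu_{k\gamma})\le\frac{CK}{N\gamma}+C_d\mathcal B_\gamma .$$

For $k\ge1$, Lemma 5 and Lemma 3 with exact gradients give
$$\mathrm{FI}(\mu_{k\gamma+t})\le3\,\mathrm{FI}(\tilde\mu_{k,t})+C_d\mathcal B_\gamma\le C\,\mathrm{FI}(\mu_{k\gamma})+C_d\mathcal B_\gamma .$$
For the first interval, (1) applied to one iteration gives
$$\frac1{N\gamma}\int_0^\gamma\mathrm{FI}(\mu_t)\,dt\le\frac{2K}{N\gamma}+16\gamma L^2d+\frac{8s^2}N .\tag{8}$$
Since $\gamma s^2\le1\le K$, we have $s^2/N\le K/(N\gamma)$. Convexity of FI completes the proof. $\square$

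*Proof of the lower bound.* It suffices to produce an instance for each term of $\Phi$. The hypotheses imply $N\ge2$.

**(i) The transient term.** Use exact gradients. Let $\lambda=\min\{L,1/(2N\gamma)\}$, $\pi=\mathcal N(0,I/\lambda)$ and $\mu_0=\mathcal N(m,I/\lambda)$, where $\lambda|m|^2=2K$. For $t\le N\gamma$ we have $\mathbb Ex_t=\alpha_tm$ with $\alpha_t\ge1-\lambda t\ge1/2$. Lemma 1(b) with a constant field gives $\mathrm{FI}(\mu)\ge|\mathbb E_\mu\nabla f|^2$. Hence, for every $N\ge1$,
$$\mathcal E\ge\frac{\lambda^2|m|^2}4=\frac K2\min\Big\{L,\frac1{2N\gamma}\Big\}.\tag{9}$$

In the remaining instances $\mu_0=\pi$ and $f=\frac\lambda2|x|^2+f_0$, where $f_0$ and $\nabla f_0$ are bounded. We let $\lambda\downarrow0$ with all other parameters fixed. Then $\sup_{t\le N\gamma}\mathbb E|\lambda x_t|^2=O(\lambda)$, and $o(1)$ refers to this limit.

**(ii) The discretization term.** Use exact gradients, $\kappa^2=32/\gamma$, and $f_0=\frac L{2\kappa^2}\sum_j\cos(\kappa x_j)$. For small $\lambda$, Assumption 1 holds and $\mathbb E|\partial_jf(x_t)|\le L/\kappa$.

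Fix $j$ and $\omega\in\{\kappa,2\kappa\}$, and put $m_t=|\mathbb Ee^{\mathrm i\omega x_{t,j}}|$. Integration by parts under $\pi$ gives $m_0\le L/(\kappa\omega)$. By induction on $k$, for $t\le\gamma$,
$$m_{k\gamma+t}\le e^{-\omega^2t}\Big(m_{k\gamma}+\frac{\omega tL}\kappa\Big)\le\frac L{\kappa\omega}e^{-\omega^2t}(1+\omega^2t)\le\frac L{\kappa\omega}.$$
The time average of $m_t$ is therefore at most $2L/(\kappa\omega^3\gamma)\le L/(16\kappa^2)\le1/512$. Lemma 1(b) with $v=\nabla f_0$ gives
$$\mathrm{FI}(\bar\mu_{N\gamma})\ge\sum_j\mathbb E_{\bar\mu_{N\gamma}}\Big[\frac{L^2}{8\kappa^2}(1-\cos2\kappa x_j)+L\cos\kappa x_j\Big]-o(1)\ge\frac{L^2d}{17\kappa^2}-o(1).$$
Hence $\mathcal E\ge c\gamma L^2d$.

**(iii) The noise term for $d\le4$.** Let $f_0=0$, $\kappa^2=1/\gamma$ and
$$g(x,\xi)=\lambda x+\frac\sigma{\sqrt2}\,\xi\sin(\kappa x_1/2)\,e_1,\qquad\xi\sim\mathcal N(0,1).$$
Put $h=\gamma s^2/2\le1/2$, $\chi_t=\cos(\kappa x_{t,1})$ and $m_t=\mathbb E\chi_t$. Gaussian characteristic functions give, for $\tau\in[0,1]$,
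$$m_{(k+\tau)\gamma}=e^{-\tau}\,\mathbb E\big[\chi_{k\gamma}\,e^{-\tau^2h(1-\chi_{k\gamma})/4}\big]+o(1).$$
Each $x_{k\gamma,1}$ has an independent $\mathcal N(0,2\gamma)$ summand, so $\mathbb E\chi_{k\gamma}^2\ge(1-e^{-4})/2$. Using $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$, we get
$$m_{(k+\tau)\gamma}\ge e^{-\tau}\Big[\Big(1-\frac{\tau^2h}4\Big)m_{k\gamma}+\frac{\tau^2h}{17}\Big]-o(1).$$
Since $m_0\ge0$, induction gives $m_t\ge-o(1)$ for all $t$, and $m_t\ge ch-o(1)$ for $t\ge\gamma$. So the time average $\bar m$ is at least $ch-o(1)$. Lemma 1(b) with $v=-\bar m\kappa\sin(\kappa x_1)e_1$ gives $\mathrm{FI}(\bar\mu_{N\gamma})\ge\kappa^2\bar m^2-o(1)$. Hence $\mathcal E\ge c\gamma s^4$.

**(iv) The noise term for $d\ge4$.** Define random rounding by $R_a(x)_j=a\lfloor x_j/a+u_j\rfloor$, where the $u_j$ are independent and uniform on $[0,1]$. Then $\mathbb ER_a(x)=x$ and $\mathbb E|R_a(x)-x|^2\le da^2/4$. Assume $s>0$ and set
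$$\ell=17\sqrt\gamma,\qquad\Lambda=160\Big(\frac d{\gamma s^2}\Big)^{1/(d-2)},\qquad a=\Lambda\ell,\qquad q=\frac{4\gamma^2s^2}{da^2}\le\frac1{10}.$$
Let $f_0=0$. With probability $q/b$ the oracle gives the *rounding reply* $\lambda x+\frac b\gamma(x-R_a(x))$, and otherwise it returns $\lambda x$. It is unbiased, with variance at most $qbda^2/(4\gamma^2)=\sigma^2$.

Let $E$ be the set of points within $4\sqrt{\gamma d}$ of $a\mathbb Z^d$. Fix $k\ge1$ and $t\in[k\gamma,(k+1)\gamma]$. With probability at least $q(1-q)^2$, batch $k-1$ contains exactly one rounding reply and batch $k$ contains none. On that event,
$$x_t=R_a(x_{(k-1)\gamma})+\sqrt2\,(B_t-B_{(k-1)\gamma})$$
up to a term that vanishes in probability as $\lambda\downarrow0$. The Brownian term is independent of the event. By Markov's inequality, its norm is at most $3\sqrt{\gamma d}$ with probability at least $5/9$. As $N\ge2$, we get $\bar\mu_{N\gamma}(E)\ge q/5$ for small $\lambda$.

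A ball of radius $r$ has volume at most $(17.1\,r^2/d)^{d/2}$. So $E$ meets each cube of side $a$ centered at a lattice point in volume at most $\ell^d$. Apply Lemma 7 to $u=\sqrt{\bar\mu_{N\gamma}}$ on these cubes and sum. Since $4\int|\nabla u|^2\le2\,\mathrm{FI}(\bar\mu_{N\gamma})+o(1)$,
$$\frac q5\le\frac{64\ell^2}d\,\mathrm{FI}(\bar\mu_{N\gamma})+2\Big(\frac2\Lambda\Big)^d+o(1).$$
By the choice of $\Lambda$, we have $2(2/\Lambda)^d=578\cdot80^{-(d-2)}q\le q/10$. Using $d^{2/(d-2)}\le4$, we conclude that
$$\mathcal E\ge\frac{c\,dq}\gamma\ge\frac{c\,s^2}{\Lambda^2}\ge c\,s^2(\gamma s^2)^{2/(d-2)}.\qquad\square$$

#### B.3.2 Proof of Corollary 1 (iteration and gradient complexity)

**Corollary 1.** *There is an absolute constant $c_2>0$ such that the following holds for $\varepsilon\le c_2L$. Let $N_b$ be the least $N$ for which some $\gamma\le c_0/L$ gives $\mathcal E\le\varepsilon$. Then*
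$$K\max\Big\{\frac{cL^2d}{\varepsilon^2},\Big(\frac{cs^2}\varepsilon\Big)^{D/2}\Big\}\le N_b\le C_dK\Big[\frac{L^2}{\varepsilon^2}+\Big(\frac{s^2}\varepsilon\Big)^{D/2}\Big].$$
*Moreover, $\min_bbN_b\asymp_d b_*KL^2/\varepsilon^2$, and this order is attained at $b_*=\big\lceil\frac{\sigma^2}L(L/\varepsilon)^{1-4/D}\big\rceil\vee1$.*

*Proof.* Suppose $\mathcal E\le\varepsilon$. By (9), $N\gamma\ge K/(4\varepsilon)\ge1/L$. If $\gamma s^2>1$, then Theorem 1 with $\sigma^2$ lowered to $b/\gamma$ gives $\varepsilon\ge c/\gamma\ge cL$, which is false for small $c_2$. So the lower bound of Theorem 1 applies, and it gives
$$1/\gamma\ge\max\big\{cL^2d/\varepsilon,\ s^2(cs^2/\varepsilon)^{1/\theta}\big\}.$$
Multiplying by $K/(4\varepsilon)$ and using $1+1/\theta=D/2$ proves the lower bound.

For the upper bound, take $\gamma=c_d\min\{\varepsilon/L^2,\ s^{-2}(\varepsilon/s^2)^{1/\theta}\}$ and $N=\lceil C_dK/(\gamma\varepsilon)\rceil$.

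Finally, $bL^2/\varepsilon^2$ increases in $b$, while $b(\sigma^2/(b\varepsilon))^{D/2}$ decreases. They are equal at $b=\frac{\sigma^2}L(L/\varepsilon)^{1-4/D}$, which gives the last claim. $\square$

#### B.3.3 Proof of Theorem 2 (one instance for all step sizes)

**Theorem 2.** *Let $d\ge7$, $\sigma>0$, $b=1$ and $\mu_0=\pi=\mathcal N(0,I)$. There are an oracle satisfying Assumption 2 and a number $\gamma_*>0$ such that $\mathrm{FI}(\bar\mu_{N\gamma})\ge c_d\gamma^{4/(d-4)}$ for all $\gamma\le\gamma_*$ and $N\ge2$.*

*Proof.* For $j\ge j_0$, set
$$\gamma_j=j^{-(d-4)},\qquad a_j=j\sqrt{\gamma_j},\qquad q_j=A_dj^{-d}.$$
We choose $A_d$ below, and then take $j_0$ large in terms of $d$ and $\sigma$. Note that $a_j\to0$.

With probability $q_j$ the oracle gives the *type-$j$ reply* $x+(x-R_{a_j}(x))/\gamma_j$. With the remaining probability, which is at least $1/2$, it returns $x$. It is unbiased, and its variance is at most $\frac{A_dd}4\sum_{j\ge j_0}j^{-2}\le\sigma^2$.

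Let $\gamma\le\gamma_*:=\gamma_{j_0}$, and choose $j$ with $\gamma_{j+1}<\gamma\le\gamma_j$. Then $0\le1-\gamma/\gamma_j\le d/j$. Before the Brownian increment, a type-$j$ reply moves $x$ to
$$R_{a_j}(x)+(1-\gamma/\gamma_j)\big(x-R_{a_j}(x)\big)-\gamma x,$$
and the middle term has norm at most $d^{3/2}\sqrt{\gamma_j}$. Also, $\mathbb E|x_{(k+1)\gamma}|^2\le(1-\gamma)\mathbb E|x_{k\gamma}|^2+3\gamma d$, so $\mathbb E|x_{k\gamma}|^2\le3d$ for all $k$.

For $k\ge1$, consider four independent events:

- $|x_{(k-1)\gamma}|^2\le6d$;
- reply $k-1$ has type $j$;
- reply $k$ is exact;
- the Brownian motion stays within $2\sqrt{\gamma d}$ of $B_{(k-1)\gamma}$ during these two steps.

By the inequalities of Markov and Doob, all four hold with probability at least $q_j/8$. When they do, $x_t\in E$ for all $t\in[k\gamma,(k+1)\gamma]$. Here $E$ is the set of points within $r_d\sqrt{\gamma_j}$ of a point of $a_j\mathbb Z^d$ of norm at most $3\sqrt d$, and $r_d$ depends only on $d$, not on $A_d$. Thus $\bar\mu_{N\gamma}(E)\ge q_j/16$.

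Put $\ell=2r_d\sqrt{\gamma_j}$. For large $j_0$ we have $a_j\ge8\ell$, and $\pi$ varies by a factor of at most $2$ on each cube of side $a_j$ centered at one of these lattice points. Lemma 7 applied to $\sqrt{\bar\mu_{N\gamma}/\pi}$ on these cubes gives
$$\frac{q_j}{16}\le\frac{64\ell^2}d\,\mathrm{FI}(\bar\mu_{N\gamma})+4\Big(\frac{4r_d}j\Big)^d .$$
With $A_d=128(4r_d)^d$, the last term equals $q_j/32$. Therefore
$$\mathrm{FI}(\bar\mu_{N\gamma})\ge c_dq_j/\gamma_j\ge c_dj^{-4}\ge c_d\gamma^{4/(d-4)}.\qquad\square$$

#### B.3.4 Proof of Theorem 3 (sample-Lipschitz SGLD)

**Theorem 3.** *Under Assumptions 1–3, for $\gamma\le c_0/L$ and $N\gamma\ge1/L$, SGLD satisfies*
$$\mathrm{FI}(\bar\mu_{N\gamma})\le C\Big[\frac K{N\gamma}+\gamma Ls^2+\gamma L^2d\Big(1+\frac1b\log\frac1{\gamma L}\Big)\Big].$$

*Proof.* Let $\mathcal S$ be the sum of the last two terms in the bracket. Fix $k$, put $X=x_{k\gamma}$, and let $\zeta(\cdot)$ be the noise field of batch $k$. Define $X^+$ as in Lemma 6, with $J=1+\lceil\log_4(1/(\gamma L))\rceil$. The SGLD step can be written as
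$$x_{(k+1)\gamma}=X^+-\gamma\big(\nabla f(X^+)+e\big)+\sqrt{2\gamma}Z,$$
where
$$e=\nabla f(X)-\nabla f(X^+)+\zeta(X)-\zeta(X+\sqrt\gamma Z').$$
By Assumptions 1–3, $\mathbb E|e|^2\le2\gamma^2L^2s^2+2\gamma L^2d$. Lemmas 2 and 6 now give
$$\mathrm{KL}(\mu_{(k+1)\gamma})+c_1\gamma\,\mathrm{FI}(\mu_{(k+1)\gamma})\le\mathrm{KL}(\mu_{k\gamma})+C\gamma\mathcal S .$$
Summing, $\frac1N\sum_{k=1}^N\mathrm{FI}(\mu_{k\gamma})\le C\big(K/(N\gamma)+\mathcal S\big)$.

By Lemma 3, $\mathrm{FI}(\mu_{k\gamma+t})\le C(\mathrm{FI}(\mu_{k\gamma})+\mathcal S)$ for $k\ge1$ and $t\le\gamma$. The first interval is covered by (8), since $s^2/N\le\gamma Ls^2$. Convexity of FI completes the proof. $\square$

#### B.3.5 Proof of Corollary 2 (comparison with SL-VRLD)

**Corollary 2.** *Let $\varepsilon\le c_2L$. Under Assumptions 1–3, SGLD with $b=1$ and a suitable step size achieves $\mathrm{FI}(\bar\mu_{N\gamma})\le\varepsilon$ with*
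$$N\le\frac{CK}{\varepsilon^2}\big(L^2d\,\iota+L\sigma^2\big),\qquad\iota=\log\frac{Ld+\sigma^2}\varepsilon .$$
*Conversely, if SGLD or SL-VRLD with $\gamma\le c_0/L$ and any choice of $(b,p,\beta)$ achieves this accuracy on all instances satisfying Assumptions 1–3, then $N\ge cKL^2d/\varepsilon^2$.*

*Proof.* In Theorem 3, take $\gamma=c\varepsilon/(L^2d\,\iota+L\sigma^2)$ with $c$ small, and $N=\lceil CK/(\gamma\varepsilon)\rceil$.

For the converse, the exact oracle $g=\nabla f$ satisfies Assumptions 2 and 3. With this oracle, induction on $k$ shows that SL-VRLD has $g_k=\nabla f(x_{k\gamma})$ for every $(b,p,\beta)$. Both algorithms then coincide with LMC, and the claim is the lower bound of Corollary 1 with $\sigma=0$. $\square$
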